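# Convergence Analysis of Non-Contractive Stochastic Quasi-Variational Inequalities with Shared Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for projection methods for Quasi-Variational Inequalities (QVI) usually require the projection onto the moving set to be a contraction in the point that moves the set. This fails in every game whose players share a nontrivial polyhedral constraint, and we ask whether the gradient method converges anyway. For moving polyhedra and the standard class of gradient operators with quadratic growth, we prove that infeasibility of the iterates is the only obstruction to a trajectory of finite length. In potential games of this class with shared linear constraints, the iterates therefore converge to a generalized Nash equilibrium. The average residual is $\mathcal O(1/T)$, which is tight, and a variance-reduced version needs $\mathcal O(1/\epsilon^2)$ samples. Convergence can fail if the potential is replaced by strong monotonicity, or the polytope by a convex set.

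## 1 Introduction

Quasi-Variational Inequalities (QVI) describe equilibria in which the feasible set depends on the decision itself, as happens when players compete for common resources. We consider the stochastic problem of finding $x^*\in K(x^*)$ such that

$$\langle F(x^*),y-x^*\rangle\ge0\quad\forall y\in K(x^*).\tag{SQVI}$$

Here $X\subset\mathbb R^n$ is compact and convex, each $K(x)\subseteq X$ is closed and convex, and $F(x)=\mathbb E[G(x,\xi)]$.

The basic method for (SQVI) projects a gradient step onto $K(x_k)$ and moves part of the way toward the result. Its analysis rests on the condition

$$\|\mathcal P_{K(x)}[u]-\mathcal P_{K(y)}[u]\|\le\gamma\|x-y\|.\tag{1}$$

Under (1), linear rates are known for strongly monotone operators [9, 11]. Alizadeh and Jalilzadeh [1] extended them to stochastic problems with quadratic growth, and asked whether rates are possible without their bound on $\gamma$. All of these results need $\gamma<1$. The recent decomposition method of [7] uses smallness conditions of a related kind.

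We will see that a shared polyhedral constraint forces $\gamma\ge1$. This applies even to the regression game on which the method is observed to converge in [1]. Our question is therefore: *does the gradient method converge when the players share a constraint?*

For potential games, Facchinei, Piccialli and Sciandrone [2] showed that limit points of a regularized Gauss–Seidel scheme are equilibria. Jordan and Kamgarpour [8] obtained an $\epsilon$-equilibrium in $\mathcal O(1/\epsilon^3)$ iterations of a barrier method, allowing nonconvex potentials and constraints. Faster rates are available by other means, such as minimizing the potential over the joint feasible set or introducing multipliers [4]. The QVI method does neither, since each player uses only its own gradient and its own current feasible set. To the best of our knowledge, neither convergence of its iterates nor its exact rate was known in this setting.

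### 1.1 Outline of the Paper

Section 2 describes the games we study, and Section 3 lists the contributions. Section 4 contains the assumptions and technical lemmas. Section 5 gives the convergence analysis, Section 6 shows that it is sharp, and Section 7 concludes. The longer counterexamples are verified in the Appendix.

## 2 Applications

### 2.1 Generalized Nash Equilibrium with Shared Constraints

Let $x=(x^1,\dots,x^N)$ collect the strategies of $N$ players, who share a nonempty polytope $C=\{x:\sum_iD_ix^i\le q\}$. Define

$$K(x)=\prod_{i=1}^N\{y^i:(y^i,x^{-i})\in C\},\tag{2}$$

and let $X$ be a box containing $C$. If each cost $f_i$ is convex in $x^i$, the equilibria are the solutions of (SQVI) with $F=[\nabla_{x^i}f_i]_{i=1}^N$. The game is a *potential game* if $F=\nabla f$. This holds, for instance, when the players interact only through the constraint.

### 2.2 Over-parameterized Regression Game

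In the game of [1], player $i$ chooses a block $x^i$ of regression coefficients in an $\ell_1$ ball. It minimizes $\frac12\|W_ix^i\|^2$ among the blocks that minimize the common training loss $\|\sum_jA^{\rm tr}_jx^j-b^{\rm tr}\|^2$. When each $A_i^{\rm tr}$ has full row rank, this is the shared constraint $\sum_jA_j^{\rm tr}x^j=b^{\rm tr}$. Including the balls in $C$ gives a game of the form (2) with potential $\frac12\sum_i\|W_ix^i\|^2$.

## 3 Contributions

Our main result, Theorem 1, bounds the length of the trajectory and the sum of its residuals by the accumulated infeasibility and computational errors. The faces of $K(x)$ must have fixed normals, but their positions may depend on $x$ arbitrarily. For shared constraints we deduce convergence of the whole sequence, an $\mathcal O(1/T)$ average residual, $\mathcal O(1/\epsilon^2)$ sample complexity under mean-square smoothness, and almost sure convergence. The usual descent argument gives only square-summable residuals, hence $\mathcal O(1/\sqrt T)$, and does not give convergence of the sequence.

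The closest result to Theorem 1 that we know is due to Güntürk and Thao [5]. It gives finite length for unrestricted products of relaxed projections onto finitely many subspaces of $\mathbb R^n$. Norms that decrease by the length of each step appear in the theory of linear inclusions [15]. We construct a nonlinear counterpart of such a norm, which handles nonquadratic functions, inequality constraints, simultaneous moves and errors.

## 4 Preliminaries

### 4.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal P_K$ for the projection onto $K$, and $\partial_ef=\langle\nabla f,e\rangle$. The solution set of (SQVI) is $X^*$. For a step size $\eta>0$, the residual

$$r(x)\triangleq\|x-\mathcal P_{K(x)}[x-\eta F(x)]\|$$

vanishes exactly on $X^*$. We also set $\Omega\triangleq\{x:\operatorname{dist}(x,X)\le\operatorname{diam}X\}$.

### 4.2 Quadratic Growth along Subspaces

We work with the model class for quadratic growth used in [1, 10].

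**Assumption 1.** $F=\nabla f$, where $f(x)=g(Ax)+c^\top x$, the matrix $A$ is arbitrary, and $g$ is strongly convex with Lipschitz gradient. We let $L>0$ be a Lipschitz constant of $\nabla f$ on $\mathbb R^n$.

We assume no growth relative to $X^*$. Instead we use growth along each subspace.

**Lemma 1.** *Under Assumption 1, for every subspace $V$ there are a function $\rho_V:\Omega\to[0,\infty)$ and a constant $c_V$ such that:*

*(a) $\rho_V$ is $1$-Lipschitz;*

*(b) $\frac1L\|\mathcal P_V\nabla f(x)\|\le\rho_V(x)\le c_V\|\mathcal P_V\nabla f(x)\|$;*

*(c) $\rho_V(x)^2-\rho_V(y)^2=\frac2L(f(x)-f(y))$ whenever $x-y\in V$.*

*Proof.* Suppose first that $c\perp V\cap\ker A$. Then $f$ is constant along $V\cap\ker A$ and uniformly strongly convex along its orthogonal complement in $V$. Hence $f$ has a minimizer $x_V$ on $x+V$. Put $\phi(x)=f(x)-f(x_V)$ and $\rho_V=\sqrt{2\phi/L}$. Part (c) is immediate, and (b) follows from smoothness and strong convexity.

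Let $z=\nabla f(x)-\nabla f(x_V)$. Since $f$ is convex and $\nabla f(x_V)\perp V$, we have $f((x+p)_V)\ge f(x_V)+\langle\nabla f(x_V),p\rangle$. Thus

$$0\le\phi(x+p)\le\phi(x)+\langle z,p\rangle+\tfrac L2\|p\|^2\quad\forall p\in\mathbb R^n.$$

Taking $p=-z/L$ gives $\|z\|\le L\rho_V(x)$. The same inequality then gives $\rho_V(x+p)\le\rho_V(x)+\|p\|$, which is (a).

Otherwise, some unit $v\in V\cap\ker A$ has $c^\top v\ne0$, so $\|\mathcal P_V\nabla f\|\ge|c^\top v|$ everywhere. Choose a constant $\underline f$ with $\|\nabla f\|^2\le2L(f-\underline f)$ on $\Omega$, and put $\rho_V=\sqrt{2(f-\underline f)/L}$. This function is bounded on $\Omega$, and $\|\nabla\rho_V\|=\|\nabla f\|/(L\rho_V)\le1$. All three parts follow. ∎

We abbreviate $\rho\triangleq\rho_{\mathbb R^n}$.

### 4.3 Assumptions and Technical Lemmas

**Assumption 2.** $K(x)=\{y:By\le b(x)\}\subseteq X$ for a fixed matrix $B$ and an arbitrary map $b$.

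The map (2) satisfies this with $B=\operatorname{diag}(D_1,\dots,D_N)$.

**Assumption 3.** The samples are independent copies of $\xi$, and $\mathbb E\|G(x,\xi)-F(x)\|^2\le\nu^2$ on $X$.

**Lemma 2.** *For a nonempty closed convex set $K$, we have $\|\mathcal P_{K+p}[u]-\mathcal P_K[u]\|\le\|p\|$.*

*Proof.* The difference equals $(I-\mathcal P_K)[u]-(I-\mathcal P_K)[u-p]$, and $I-\mathcal P_K$ is nonexpansive. ∎

The next lemma splits a projected gradient step into descent steps along finitely many directions. It uses Rockafellar's conformal decomposition [13], which Tseng and Yun [14] applied to linearly constrained descent methods.

**Lemma 3.** *There is a finite spanning set $E\subset\mathbb R^n$ of unit vectors, depending only on $B$, with the following property. Let $x\in K=\{y:By\le b\}$ and $d=\mathcal P_K[x-\eta\nabla f(x)]-x$. Let $\alpha\in(0,1]$ satisfy $\alpha\eta L\le1$. Then $\alpha d=\sum_{e\in E}s_ee$, where $s_e\ge0$, and $s_e=0$ if $\partial_ef(x)=0$. For every subspace $V$, the partial step $\Delta_V\triangleq\sum_{e\in E\cap V}s_ee$ satisfies $\|\Delta_V\|\le\|d\|$ and*

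$$f(x+\Delta_V)\le f(x)-\tfrac12\sum_{e\in E\cap V}s_e|\partial_ef(x)|.\tag{3}$$

*Proof.* Append the rows of the identity to $B$ to obtain $\tilde B$. For each sign vector with entries in $\{-1,0,1\}$, consider the cone of vectors $v$ such that every entry of $\tilde Bv$ is zero or has the prescribed sign. These finitely many cones are pointed and polyhedral, and they cover $\mathbb R^n$. Let $E$ consist of the unit generators of their extreme rays.

Write $d=\sum_e t_ee$ with $t_e>0$, using generators of the cone given by the signs of $\tilde Bd$. Set $s_e=\alpha t_e$ for these generators and $s_e=0$ for the rest. The generators used lie in one orthant, so their pairwise inner products are nonnegative.

Each entry of $B(d-t_ee)$ lies between $0$ and the corresponding entry of $Bd$. Hence $x+d-t_ee\in K$. Testing the optimality condition of the projection at this point gives

$$\eta\,\partial_ef(x)\le-\langle d,e\rangle\le-t_e<0.$$

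Consequently,

$$\|\Delta_V\|^2\le\langle\alpha d,\Delta_V\rangle\le\alpha\eta\sum_{e\in E\cap V}s_e|\partial_ef(x)|.$$

The first inequality gives $\|\Delta_V\|\le\|d\|$. Substituting the whole bound into $f(x+\Delta_V)\le f(x)+\langle\nabla f(x),\Delta_V\rangle+\frac L2\|\Delta_V\|^2$ gives (3). ∎

Let $\mathcal V$ be the finite family of subspaces spanned by subsets of $E$, including $\{0\}$. For $W\in\mathcal V$ and $e\in E$, the map $z\mapsto\|\mathcal P_Wz\|+|\langle z,e\rangle|$ is a norm on $W+\mathbb Re$. By Lemma 1(b), there is therefore a constant $\chi\ge1$ such that, on $\Omega$,

$$\rho_{W+\mathbb Re}\le\chi\left(\rho_W+\tfrac1L|\partial_ef|\right)\quad\forall W\in\mathcal V,\ e\in E.\tag{4}$$

For example, if the sets $K(x)$ are boxes and $f$ is $\mu$-strongly convex, one can take $\chi=\sqrt{L/\mu}$. We set

$$\Gamma\triangleq(72\chi)^n.$$

## 5 Gradient Method

We first show why the contraction argument is unavailable. If $C$ is a product of individual strategy sets, then $K$ is constant on $C$ and the problem is an ordinary variational inequality. In every other case the following holds.

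**Proposition 1.** *Let $K$ be given by (2), where $C$ is not such a product. If (1) holds for all $x,y,u\in C$, then $\gamma\ge1$.*

*Proof.* For $u\in C\cap K(y)$, condition (1) gives $\operatorname{dist}(u,K(x))\le\gamma\|x-y\|$. Let $U$ be the subspace parallel to the affine hull of $C$. Let $U_i$ consist of its vectors supported on block $i$, and let $U'=\bigoplus_iU_i$. Then $K(x)\subseteq x+U'$ for $x\in C$.

If $U'\ne U$, take $x$ in the relative interior of $C$ and a unit vector $v\in U$ orthogonal to $U'$. For small $t>0$, the choice $y=u=x+tv$ gives $t\le\gamma t$.

If $U'=U$, then some facet of $C$ has an outer normal $a\in U$ with two nonzero components $a_i\in U_i$ and $a_j\in U_j$. Say $\|a_j\|\ge\|a_i\|$. Take $x$ in the relative interior of this facet, and put

$$y=x-ta_j/\|a_j\|,\qquad u=y+ta_i/\|a_i\|.$$

For small $t$, both points lie in $C$, and $u\in K(y)$. Every $z\in K(x)$ satisfies $\langle a_i,z-x\rangle\le0$, so $\operatorname{dist}(u,K(x))\ge t=\|x-y\|$. ∎

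Algorithm 1 is the inexact gradient method of [1]. We allow a general estimator of $F$, and we require the approximate projection to be feasible.

> **Algorithm 1: inexact Gradient SQVI**
>
> **Input:** $x_0\in X$, $\eta>0$, $\{\alpha_k\}\subset(0,1]$, tolerances $\{\varepsilon_k\}$.
>
> **for** $k=0,1,\dots$ **do**
>
> (1) Form an estimate $\hat F_k=F(x_k)+w_k$.
>
> (2) Find $y_k\in K(x_k)$ within distance $\varepsilon_k$ of $\mathcal P_{K(x_k)}[x_k-\eta\hat F_k]$.
>
> (3) Set $x_{k+1}=(1-\alpha_k)x_k+\alpha_ky_k$.
>
> **end for**

By the *exact method* we mean the case $w_k=0$, $\varepsilon_k=0$ and $\alpha_k=\alpha$.

### 5.1 Convergence Analysis

The decrease of $f$ controls only the square of the step length. The key lemma provides a function whose decrease controls the length itself.

**Lemma 4.** *There is a $2\Gamma$-Lipschitz function $\Psi$ on $\Omega$, with $0\le\Psi\le\Gamma\rho$, such that*

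$$\Psi(x+\alpha d)\le\Psi(x)-\alpha\|d\|$$

*for every step as in Lemma 3 with $x\in X$ and $\|d\|\le\operatorname{diam}X$. The function does not depend on $b$, $\eta$ or $\alpha$.*

*Proof.* Put $M=72\chi$ and $\theta=1/(6\chi)$, so that $M\theta=12$. Define $\Psi_{\{0\}}=0$. For $V\in\mathcal V$ of dimension $i\ge1$, let $\beta_j=M^j\theta^{i-j}$ for $j<i$, and define

$$\Psi_V(x)=\min_{W\in\mathcal V,\ W\subsetneq V}\Big\{\Psi_W(x)+(M^i-\beta_{\dim W})\rho_V(x)\Big\}.\tag{5}$$

Every coefficient of $\rho_V$ lies in $[M^i/2,M^i]$, and $W=\{0\}$ is allowed. Induction on $i$ therefore gives

$$\tfrac12M^i\rho_V\le\Psi_V\le M^i\rho_V,\qquad\operatorname{Lip}(\Psi_V)\le M^i+2M^{i-1}\le2M^i.\tag{6}$$

Fix $x$, and let $W$, of dimension $j$, attain the minimum in (5). We claim that

$$|\partial_ef(x)|\ge L\theta^{i-j}\rho_V(x)\quad\forall e\in E\cap(V\setminus W).\tag{7}$$

In proving this, all functions are evaluated at $x$. From $\Psi_V\le M^i\rho_V$ we get $\Psi_W\le\beta_j\rho_V$, and so $\rho_W\le2\theta^{i-j}\rho_V$ by (6). Suppose that (7) fails for some $e$. Then $\rho_V>0$, and by (4) the space $W'=W+\mathbb Re$ satisfies

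$$\rho_{W'}<3\chi\theta^{i-j}\rho_V=\tfrac12\theta^{i-j-1}\rho_V.$$

In particular $W'\ne V$, so $W'$ is admissible in (5). By (6), $\Psi_{W'}<\frac12\beta_{j+1}\rho_V$. Since $\beta_{j+1}\ge2\beta_j$, we obtain

$$\Psi_{W'}+(M^i-\beta_{j+1})\rho_V<(M^i-\beta_j)\rho_V\le\Psi_V.$$

This contradicts (5) and proves (7).

Next we prove by induction on $\dim V$ that

$$\Psi_V(x+\Delta_V)\le\Psi_V(x)-\sum_{e\in E\cap V}s_e.\tag{8}$$

All points $x+\Delta_V$ lie in $\Omega$ by Lemma 3. If $\rho_V(x)=0$, then $s_e=0$ for all $e\in E\cap V$, and (8) is trivial. This covers $V=\{0\}$.

Otherwise, take $W$ as above and let $\sigma=\sum_{e\in E\cap(V\setminus W)}s_e$. Lemma 1(c), (3) and (7) give

$$\rho_V(x+\Delta_V)^2\le\rho_V(x)^2-\theta^{i-j}\rho_V(x)\sigma.$$

By concavity of the square root, $\rho_V(x+\Delta_V)\le\rho_V(x)-\frac12\theta^{i-j}\sigma$. The term $(M^i-\beta_j)\rho_V$ thus decreases by at least

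$$\tfrac14M^i\theta^{i-j}\sigma=\tfrac14\,12^{i-j}M^j\sigma\ge3M^j\sigma.$$

For the other term, $\|\Delta_V-\Delta_W\|\le\sigma$. Hence (6) and the induction hypothesis give

$$\Psi_W(x+\Delta_V)\le\Psi_W(x)-\sum_{e\in E\cap W}s_e+2M^j\sigma.$$

Using the same $W$ in (5) at the point $x+\Delta_V$, and noting that $M^j\ge1$, proves (8). Finally, take $\Psi=\Psi_{\mathbb R^n}$ and use $\sum_es_e\ge\alpha\|d\|$. ∎

We can now state the main result.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $\alpha_k\eta L\le1$, and the sets $K(x_k)$ met by Algorithm 1 are nonempty. Let $\delta_k\triangleq\operatorname{dist}(x_k,K(x_k))$ and*

$$\Lambda_T\triangleq\sum_{k=0}^{T-1}\max\{\alpha_kr(x_k),\ \|x_{k+1}-x_k\|\}.$$

*Then, for every $T\ge1$ and every realization of the errors,*

$$\Lambda_T\le\Gamma\rho(x_0)+3\Gamma\sum_{k=0}^{T-1}\alpha_k\big(\delta_k+\eta\|w_k\|+\varepsilon_k\big).\tag{9}$$

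*In particular, the exact method has a trajectory of finite length if and only if $\sum_k\delta_k<\infty$.*

*Proof.* Translate $K(x_k)$ by $x_k-\mathcal P_{K(x_k)}[x_k]$. The resulting polytope $K'_k$ contains $x_k$ and is described by the same matrix $B$. Let

$$d_k=\mathcal P_{K_k'}[x_k-\eta F(x_k)]-x_k,\qquad\zeta_k=\delta_k+\eta\|w_k\|+\varepsilon_k.$$

Then $\|d_k\|\le\operatorname{diam}X$. Lemma 2 and nonexpansiveness of the projection give

$$r(x_k)\le\|d_k\|+\delta_k,\qquad\|x_{k+1}-(x_k+\alpha_kd_k)\|\le\alpha_k\zeta_k.$$

So the $k$th term of $\Lambda_T$ is at most $\alpha_k(\|d_k\|+\zeta_k)$. By Lemma 4,

$$\alpha_k\|d_k\|\le\Psi(x_k)-\Psi(x_{k+1})+2\Gamma\alpha_k\zeta_k.$$

Summing over $k$ proves (9). The remaining implication follows from $\alpha_k\delta_k\le\|x_{k+1}-x_k\|$. ∎

### 5.2 Shared Constraints

For a shared constraint, the relaxation in step (3) of Algorithm 1 controls the infeasibility.

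**Theorem 2.** *Suppose Assumption 1 holds, $K$ is given by (2), and $K(x_0)\neq\emptyset$, as is the case for $x_0\in C$. If $\alpha_k\le\min\{1/N,1/(\eta L)\}$, then every $K(x_k)$ is nonempty and*

$$\Lambda_T\le R+3\Gamma\sum_{k=0}^{T-1}\alpha_k(\eta\|w_k\|+\varepsilon_k),\tag{10}$$

*where $R$ depends only on the game and on $X$.*

*Proof.* The points $z_j=(y_k^j,x_k^{-j})$ belong to $C$, and

$$x_{k+1}=(1-N\alpha_k)x_k+\alpha_k\sum_{j=1}^Nz_j.$$

Replacing $x_k$ by $z_i$ in the first term gives a point of $C$ that differs from $x_{k+1}$ only in block $i$. Hence $K(x_{k+1})\ne\emptyset$.

By convexity, $\operatorname{dist}(x_{k+1},C)\le(1-N\alpha_k)\operatorname{dist}(x_k,C)$. Telescoping gives

$$\sum_k\alpha_k\operatorname{dist}(x_k,C)\le\operatorname{dist}(x_0,C)/N.$$

At $x_k$, the inequalities defining $K(x_k)$ have the same violations as those defining $C$. Hoffman's bound [6] says that the distance to a nonempty polyhedron $\{y:By\le b\}$ is at most a constant depending only on $B$ times the violation. Therefore $\delta_k\le\kappa\operatorname{dist}(x_k,C)$ for a constant $\kappa$. Now apply Theorem 1 with $R=\Gamma(\max_X\rho+3\kappa\operatorname{diam}X/N)$. ∎

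The projection of $u$ onto $\{y:By\le b\}$ is Lipschitz in $(u,b)$ wherever this set is nonempty [16]. By the optimality conditions, it is also piecewise affine. In particular, $r$ is continuous on the polytope $\mathcal D\triangleq\{x\in X:K(x)\ne\emptyset\}$.

**Corollary 1 (Deterministic QVI).** *In the setting of Theorem 2, the exact method satisfies the following.*

*(i) The iterates converge to a point of $X^*$, and $\frac1T\sum_{k<T}r(x_k)\le R/(\alpha T)$.*

*(ii) If $f$ is quadratic, then $\frac1T\sum_{k<T}\operatorname{dist}(x_k,X^*)=\mathcal O(1/T)$, uniformly in $x_0$.*

*Proof.* Part (i) follows from (10) and the continuity of $r$. For (ii), cover $\mathcal D$ by finitely many polytopes on which $x-\mathcal P_{K(x)}[x-\eta F(x)]$ is affine. On a piece that meets $X^*$, Hoffman's bound gives $\operatorname{dist}(x,X^*)=\mathcal O(r(x))$. On any other piece, $r$ is bounded away from zero, so the same estimate holds. ∎

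Finite length also reduces the cost of sampling. We use the recursive estimator of [3, 12], with batch size proportional to the last step length. Given a horizon $T$, let $\hat F_0$ be the average of $T^2$ samples at $x_0$. For $k\ge1$, draw $m_k=1+\lfloor T^2\|x_k-x_{k-1}\|\rfloor$ fresh samples and set

$$\hat F_k=\hat F_{k-1}+\frac1{m_k}\sum_{j=1}^{m_k}\big(G(x_k,\xi_{j,k})-G(x_{k-1},\xi_{j,k})\big).$$

**Corollary 2 (Sample complexity).** *In the setting of Theorem 2, suppose Assumption 3 holds and $\mathbb E\|G(x,\xi)-G(y,\xi)\|^2\le\bar L^2\|x-y\|^2$ on $X$. Use the estimator above, with $\alpha_k=\alpha$ and $\varepsilon_k\le1/T$. Then $\frac1T\sum_{k<T}\mathbb E[r(x_k)]=\mathcal O(1/T)$, and the expected number of samples is $\mathcal O(T^2)$. Thus a uniformly chosen iterate has expected residual at most $\epsilon$ after $\mathcal O(1/\epsilon^2)$ samples in expectation.*

*Proof.* Let $\ell=\mathbb E[\Lambda_T]$, which is finite because $X$ is compact. The errors $w_k$ form a martingale. Its $k$th increment has conditional variance at most

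$$\bar L^2\|x_k-x_{k-1}\|^2/m_k\le\bar L^2\|x_k-x_{k-1}\|/T^2.$$

Hence $\mathbb E\|w_k\|^2\le(\nu^2+\bar L^2\ell)/T^2$ for $k<T$. Taking expectations in (10) gives

$$\ell\le R+3\Gamma\alpha\big(1+\eta\nu+\eta\bar L\sqrt\ell\big).$$

So $\ell$ is bounded independently of $T$. The average residual is at most $\ell/(\alpha T)$ in expectation, and the expected number of samples is at most $T^2(1+\ell)+T$. ∎

### 5.3 Almost Sure Convergence

**Theorem 3.** *In the setting of Theorem 2, suppose Assumption 3 holds and $\hat F_k$ is the average of $m_k$ fresh samples at $x_k$. Let the parameters be deterministic, with*

$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k(m_k^{-1/2}+\varepsilon_k)<\infty.$$

*Then, almost surely, the trajectory has finite length and converges to a solution of (SQVI).*

*Proof.* We have $\mathbb E\|w_k\|\le\nu/\sqrt{m_k}$. By (10) and monotone convergence, $\sup_T\Lambda_T<\infty$ almost surely. On this event, $x_k$ converges in $\mathcal D$ and $\liminf_kr(x_k)=0$. By continuity, $r$ vanishes at the limit. ∎

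**Remark 1.** These results apply to the game of Section 2.2. The experiments in [1] use $(N,\alpha)=(3,0.05)$ and $(5,0.1)$, and both choices satisfy $\alpha\le1/N$.

## 6 Counterexamples

All examples use the exact method, a map of the form (2), and a feasible starting point. The first shows that the rate in Corollary 1 cannot be improved uniformly over starting points, even for one fixed game.

**Proposition 2.** *There is a game on a polytope with $F(x)=x$ such that, for all $\eta>0$, $\alpha\le1/N$ and $T\ge1$, some starting point gives*

$$\min\{r(x_k),\operatorname{dist}(x_k,X^*)\}\ge\frac{\min\{\eta,1\}}{2T}\quad\forall k\le T.$$

*Proof.* Take four scalar players and $C=\{(p,q,z,z')\in[0,1]^4:|p-q|\le z=z'\}$. Let $s=\min\{\eta,1\}/(2T)$ and $x_0=(1,1,s,s)$. The last two players cannot move. For $k\le T$, we have $p_k=q_k=1-k\alpha s\ge7/8$ and $r(x_k)=\sqrt2s$.

At an equilibrium with $z>0$ we must have $p=q=0$, since otherwise the larger of the two could be decreased. Equilibria with $z=0$ are at distance at least $s$ from $x_k$. Hence $\operatorname{dist}(x_k,X^*)\ge s$. ∎

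Next, strong monotonicity cannot replace the potential, however small the steps. Consider three scalar players with $x=(p,q,z)$, the set

$$C=\{-1\le q\le p\le1,\ |z|\le10\},$$

and the operator

$$F(x)=\mu x-a(x),\qquad a(x)=(q+z-6,\ -p+3z+18,\ -p-3q).\tag{11}$$

The linear part of $a$ is skew-symmetric, so $F$ is $\mu$-strongly monotone. Only one inequality is shared.

**Proposition 3.** *There is $\epsilon_0>0$ such that, for all $\mu,\eta\in(0,\epsilon_0]$ and $\alpha\in(0,1/3]$, the iterates for (11) started at $(1,1,0)$ do not converge.*

Finally, polyhedrality is needed, and the exponential dependence of $\Gamma$ on the dimension cannot be removed.

**Proposition 4.** *Fix $\eta\in(0,1]$ and $\alpha\in(0,1/3]$.*

*(i) There is a three-player game with $F(x)=x$ and a compact convex shared set $C\subset\mathbb R^5$ in which the iterates do not converge.*

*(ii) For every $J\ge1$, there is a three-player game on a polytope in $\mathbb R^{128J+1}$ with a trajectory of length at least $2^{J-1}$. In this game the sets $K(x)$ are boxes, $f$ is quadratic with $\frac12I\preceq\nabla^2f\preceq\frac32I$, and $f(x_0)-\min_{\mathbb R^n}f\le\frac32$.*

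In (ii), $\chi=\sqrt3$ is admissible and $\rho(x_0)\le\sqrt2$. The proofs are in Appendices A and B.

## 7 Conclusion

Games with shared linear constraints lie outside the contraction theory of QVIs. The gradient method nevertheless converges on them when the game has a potential of the form $g(Ax)+c^\top x$, because summable infeasibility forces finite length. The resulting $\mathcal O(1/T)$ bound concerns the average residual, and its constant is necessarily exponential in the dimension in the worst case. We have not treated the extra-gradient variant of [1], or identified which curved constraints still give convergence.

# Appendix

## A Strongly Monotone Games

**Proof of Proposition 3.** Let $\mu\le1$, $h=\alpha\eta$ and $s=p-q$. On $C$ we have $|F_i|\le50$ and $a_2-a_1\ge2$, so also $F_1>F_2$. The first two increments are

$$\Delta p=\alpha\mathcal P_{[-s,\,1-p]}[-\eta F_1],\qquad\Delta q=\alpha\mathcal P_{[-1-q,\,s]}[-\eta F_2].\tag{A1}$$

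If $s\ge50\eta$, then $\Delta p\le-hF_1\le-hF_2\le\Delta q$. Otherwise the next value of $s$ is at most $50\eta+100h$. Thus the inequality $s\le100\eta$ is preserved. Define

$$Z_\eta=\{x\in C:\|x-(1,1,0)\|\le0.1,\ s\le100\eta\}.$$

It suffices to show that, for small $\mu$ and $\eta$, every orbit from $Z_\eta$ reaches $\{z<-5\}$ and later returns to $Z_\eta$.

Suppose this fails along a sequence of orbits with $\mu,\eta\to0$. Interpolate each orbit linearly, placing $x_k$ at time $kh$. The curves are uniformly Lipschitz, so a subsequence converges locally uniformly to a curve $(u(t),u(t),z(t))$. Along it, $a_1=u+z-6$ and $a_2=-u+3z+18$.

From (A1), $\Delta p\le h\max\{-F_1,0\}$ and $\Delta q\ge h\min\{-F_2,0\}$. Moreover, $\Delta p\ge-hF_1$ if $1-p\ge50\eta$, and $\Delta q\le-hF_2$ if $1+q\ge50\eta$. In the limit, almost everywhere,

$$\min\{a_2,0\}\le\dot u\le\max\{a_1,0\},\qquad\dot u\ge a_1\ \text{ if }u<1,\qquad\dot u\le a_2\ \text{ if }u>-1.$$

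Hence, as long as $u>-1$ and $|z|<10$,

$$\dot u\in\operatorname{median}(a_1,0,a_2)-\mathcal N(u),\qquad\dot z=-4u,$$

where $\mathcal N$ is the normal cone of $(-\infty,1]$. The median is Lipschitz and $\mathcal N$ is monotone, so solutions are unique by Grönwall's inequality. The solution from $u_0\in[0.9,1]$ and $|z_0|\le0.1$ has five phases.

1. The value $u=u_0$ is constant, and $z$ decreases to $-6+u_0/3<-5$, where $a_2=0$.
2. Now $\dot u=a_2$, so $\ddot u+\dot u+12u=0$. During half an oscillation, $u$ decreases to $u_1=-u_0\exp(-\pi/\sqrt{47})>-1$. Since $\dot u^2+12u^2\le12$, we have $|z+6|=|\dot u+u|/3\le1.5$.
3. The value $u=u_1<0$ is constant, and $z$ increases to $6-u_1$, where $a_1=0$.
4. Now $\dot u=a_1$, so $\ddot u-\dot u+4u=0$. Half an oscillation would end at $u_0\exp(\pi/\sqrt{15}-\pi/\sqrt{47})\in(1.2,1.43)$. Thus $u$ increases until it hits $1$. The quantity $\dot u^2+4u^2$ increases during the half oscillation, so $|\dot u|\le2.86$ and $|z-6|=|\dot u-u|<4$.
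5. The value $u=1$ is constant, and $z$ decreases to $0$.

Throughout, $u>-1$ and $|z|<10$, so the limit curve is this solution. It visits $\{z<-5\}$ and then passes through $(1,1,0)$. Orbits far along the subsequence therefore visit $\{z<-5\}$ and return to $Z_\eta$, a contradiction. ∎

## B Curved Constraints and Dimension

We first show that a third player can act as a clock and force any prescribed sequence of line searches.

**Lemma 5.** *Let $\varphi(p)=\frac12p^\top Hp$ on $\mathbb R^m$, with $\frac12I\preceq H\preceq\frac32I$. Given $z_0$ and a finite or infinite sequence of unit vectors $v_j$, let $z_j$ minimize $\varphi$ on $z_{j-1}+\mathbb Rv_j$. Fix $\eta,\epsilon\in(0,1]$ and $\alpha\in(0,1/3]$.*

*There is a game with strategies $(p,q,\tau)$, potential $\varphi(p)+\varphi(q)+\tau^2/2$ and a compact convex shared set, whose iterates from $(z_0,z_0,1)$ satisfy $p_k=q_k$ and $\|p_{k_j}-z_j\|\le4\epsilon$ at some times $k_1<k_2<\cdots$. For a finite sequence of coordinate vectors, the shared set is a polytope and the sets $K(x)$ are boxes.*

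*Proof.* For $\ell_j>0$, let $I_j=[-\ell_j,\ell_j]v_j$ and $S_j(p)=p+\alpha\mathcal P_{I_j}[-\eta Hp]$. Write $p=\bar p+tv_j$ with $v_j^\top H\bar p=0$. The map $S_j$ fixes $\bar p$ and replaces $t$ by

$$t-\alpha\mathcal P_{[-\ell_j,\ell_j]}[\eta(v_j^\top Hv_j)t].$$

So $S_j$ is nonexpansive in the $H$-norm, and its iterates from $z_{j-1}$ converge to $z_j$.

Put $\lambda=1-\alpha\eta$ and $k_0=0$. Choose successively $\ell_j$ and then $k_j>k_{j-1}$ such that

$$\ell_j\Big(k_{j-1}+\frac1{1-\lambda}\Big)\le\epsilon2^{-j},\qquad\|S_j^{\,k_j-k_{j-1}}z_{j-1}-z_j\|\le\epsilon2^{-j}.\tag{A2}$$

With $Q=2\|z_0\|+1$, define

$$D(\tau)=\sum_j\min\{\tau\lambda^{-k_j},1\}I_j,\qquad C=\{(p,q,\tau)\in[-Q,Q]^{2m}\times[0,1]:p-q\in D(\tau)\}.$$

The coefficients are concave and continuous in $\tau$, and $\sum_j\ell_j\le1$. Hence $C$ is convex and compact. The last assertion of the lemma is clear from this formula.

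Since $D(\tau)$ is symmetric, induction gives

$$p_k=q_k,\qquad\tau_k=\lambda^k,\qquad p_{k+1}=p_k+\alpha\mathcal P_{D(\tau_k)}[-\eta Hp_k].$$

The bound $Q$ does not affect these updates, because $\varphi(p_k)$ is nonincreasing and so $\|p_k\|\le\sqrt3\|z_0\|$.

For $k_{j-1}\le k<k_j$, the coefficient of $I_j$ is $1$. The projection onto $D(\tau_k)$ is then also the projection onto $I_j+b$, for some $b$ in the sum of the other segments. By Lemma 2, $\|p_{k+1}-S_jp_k\|\le\|b\|$.

Segment $i$ contributes at most $\ell_i$ to this error when $k<k_{i-1}$, and at most $\lambda^{k-k_i}\ell_i$ when $k\ge k_i$. By (A2), the errors over all $k$ sum to at most $\epsilon$. Nonexpansiveness in the $H$-norm and the second part of (A2) now give $\|p_{k_j}-z_j\|\le2\sqrt3\,\epsilon$. ∎

**Proof of Proposition 4.** (i) We use the classical spiral of projections. Take $H=I$ on $\mathbb R^2$ and $z_0=(1,0)$. Let $z_j$ be the projection of $z_{j-1}$ onto the line through the origin at angle $\sum_{i=1}^j1/(i+1)$. This is a line search in the direction normal to that line. The points wind around the origin forever, while

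$$\|z_j\|=\prod_{i\le j}\cos\frac1{i+1}>\frac12.$$

Lemma 5 with $\epsilon=1/20$ gives iterates that do not converge.

(ii) Split $p\in\mathbb R^{64J}$ into blocks $p^1,\dots,p^J\in\mathbb R^{64}$. Let $U$ be an orthogonal $64\times64$ matrix with entries $\pm1/8$, that is, a normalized Hadamard matrix. Set

$$\varphi(p)=\tfrac12\|p\|^2+\tfrac14\sum_{j<J}\langle p^{j+1},Up^j\rangle.$$

Its Hessian lies between $\frac12I$ and $\frac32I$. Let $\Pi_jp$ minimize $\varphi$ over blocks $j,\dots,J$ with the other blocks fixed, and let $\Pi_{J+1}=I$. Back substitution gives

$$(\Pi_{j+1}p)^{j+1}=-c_jUp^j,\qquad c_J=0,\qquad c_j=\frac1{4-c_{j+1}}\in[\tfrac14,\tfrac13]\quad(j<J).$$

Thus changing one coordinate of block $j$ by $t$ changes the optimal block $j+1$ by at least $2|t|$ in the $\ell_1$ norm.

Say that $p$ *reaches $p'$ with length $\ell$* if, for every $\epsilon>0$, some finite sequence of exact coordinate minimizations from $p$ has length at least $\ell-\epsilon$ and ends within $\epsilon$ of $p'$. This relation is closed under limits in $(p',\ell)$. Lengths add under concatenation, because a fixed finite sequence of minimizations depends continuously on its starting point.

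We claim that if $p=\Pi_{j+1}p$, then $p$ reaches $\Pi_jp$ with length $2^{J-j}\|(\Pi_jp-p)^j\|_1$. For $j=J$, minimize once in each coordinate of the last block.

For $j<J$, cycle through the coordinates of block $j$, applying $\Pi_{j+1}$ after each minimization. A move of size $|t|$ produces a point that is still fixed by $\Pi_{j+2}$. By downward induction, the following application of $\Pi_{j+1}$ can be reached with length $2^{J-j}|t|$. The whole process is a cyclic product of $H$-orthogonal projections, so it converges to $\Pi_jp$. The sizes $|t|$ therefore sum to at least $\|(\Pi_jp-p)^j\|_1$, which proves the claim.

Finally, let $z_0=\Pi_2e_1$, where $e_1$ is the first coordinate vector. Then $\varphi(z_0)\le\frac12$, and $z_0$ reaches $\Pi_1z_0=0$ with length $2^{J-1}$. Choose a finite sequence of length at least $0.9\cdot2^{J-1}$. Apply Lemma 5 with $\epsilon$ so small that $\{p_k\}$ has length at least $0.8\cdot2^{J-1}$. Since $q_k=p_k$, the full trajectory is at least $\sqrt2$ times as long. Its initial potential is at most $\frac32$. ∎
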